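# The Optimal Trade-off Between Passes and Memory for Computing the Karcher Mean of Diffusion Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Log-Euclidean and symmetrized KL means of symmetric positive definite (SPD) matrices can be obtained from a few running sums. The Karcher mean is instead approximated by a recursion, or computed by reading the data many times. We determine how much memory it requires for a given number of passes. Fix $n\ge2$ and a geodesic ball of $n\times n$ SPD matrices. We consider randomized algorithms with error $\varepsilon\to0$ on worst-case streams of at least $1/\varepsilon$ matrices from this ball, and count the bits kept between samples. Put $\theta=(2n-2)/(2n-1)$. We show that: (i) for every fixed $p$, an algorithm with $p$ passes needs $\Omega((\log\frac1\varepsilon)^{1/(1-\theta^p)})$ bits; (ii) a recursive algorithm attains this bound; (iii) when the memory is a large constant multiple of $\log\frac1\varepsilon$ bits, the optimal number of passes is $(1+o(1))\log\log\log\frac1\varepsilon\,/\log\frac1\theta$. For $3\times3$ diffusion tensors, the memory exponents for one, two and three passes are $5$, $25/9$ and $125/61$.

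## 1 Introduction

Segmentation, clustering and atlas construction in diffusion tensor imaging (DTI) all average large sets of SPD matrices. For the affine-invariant distance, the average of $X_1,\dots,X_N$ is the Karcher mean $K=\arg\min_Z\sum_i \operatorname{dist}(Z,X_i)^2$. In [1], Cheng, Salehian and Vemuri replaced batch averaging by recursions that read each matrix once. Their recursions for the symmetrized KL and Log-Euclidean means reproduce the batch answers exactly. Their Riemannian recursion only approximates $K$, and its guarantee concerns i.i.d. samples. We ask what it costs to remove this difference, using a larger state, more passes, or both.

Earlier work on this computation gives mainly upper bounds. The law of large numbers for the recursion in [1] holds without the symmetry assumed there [2,3]. For a fixed data set, the recursion converges to $K$ when it cycles through the data indefinitely [4,5]. On a bounded ball, gradient descent reaches error $\varepsilon$ in $O(\log\frac1\varepsilon)$ passes [6]. The local quadratic convergence of Newton's method [7] reduces this to $O(\log\log\frac1\varepsilon)$. Memory lower bounds are known for statistical estimation of Euclidean means [8], and trade-offs between passes and memory are known for selection and other discrete problems [9,10].

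For the Karcher mean in fixed dimension, we know of no published memory lower bound beyond the $\Omega(\log\frac1\varepsilon)$ bits needed to describe the answer. In the setting of the abstract, our contributions are: (i) a lower bound for arbitrary randomized algorithms with any number of passes; (ii) an algorithm that matches it up to a constant factor for every fixed number of passes; (iii) the asymptotically exact number of passes when the memory is a large constant multiple of the size of the answer. This number is exponentially smaller than the bound for Newton's method.

Several ideas are borrowed. Polynomial summaries of an objective appear in [12], and randomized counters go back to [13]. The induction over passes follows the pointer-chasing argument of Nisan and Wigderson [11]. The vanishing of zonal coefficients behind the number $2n-2$ is classical, and it also underlies the rank computation for the matchings connectivity matrix in [14]. The main new step is to carry out pointer chasing with the analytic gradient of the squared distance, whose values at different points are strongly dependent.

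Section 2 contains the model, the algorithm and the lower bound. Section 3 compares the result with existing algorithms, and Section 4 concludes.

## 2 Methods

### 2.1 The Model and the Main Theorem

Let $P_n$ be the space of $n\times n$ SPD matrices and $|\cdot|$ the Frobenius norm. Put

$$f_X(Z)=\operatorname{dist}(Z,X)^2=|\operatorname{Log}(Z^{-1/2}XZ^{-1/2})|^2,\qquad F=\frac1N\sum_{i=1}^Nf_{X_i}.$$

We use standard consequences of non-positive curvature [2]. The map $\operatorname{Log}$ is 1-Lipschitz. A closed convex set containing the data contains $K$. The function $F$ is 2-strongly geodesically convex, so

$$\operatorname{dist}(Z,K)\le\tfrac12|\operatorname{grad}F(Z)|.\tag{1}$$

An algorithm with $p$ passes and $S$ bits reads $X_1,\dots,X_N$ in the same order $p$ times. Between samples it keeps only an $S$-bit state. The next state is any measurable function of the present state and sample, and the output is a function of the final state. These functions may also depend on $N$, $\varepsilon$, the pass, the position in the stream, and a random seed independent of the data. Computation within an update is free.

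Fix $n\ge2$, $R>0$ and $\alpha\in(0,1)$. Let $S_p(\varepsilon,N)$ be the least memory with which an algorithm using $p$ passes returns a point within $\varepsilon$ of $K$ with probability at least $\alpha$, for every stream with $\operatorname{dist}(I,X_i)\le R$ for all $i$. Write

$$L=\log\frac1\varepsilon,\qquad D=2n-2,\qquad\theta=\frac D{D+1}.$$

All constants depend only on $n,R,\alpha$. The constants $c,C>0$ may change from line to line.

**Theorem 1.** There is $\varepsilon_0>0$ such that, for all $p\ge1$, $\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$,

$$c\,p^{-3}L^{1/(1-\theta^p)}\le S_p(\varepsilon,N)\le C\,L^{1/(1-\theta^p)}.$$

The upper bound is proved in Section 2.3 and the lower bound in Section 2.5.

### 2.2 Taylor Expansion of the Squared Distance

Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$ on symmetric matrices. We identify these with symmetric tensors and use the Euclidean tensor norm $\|\cdot\|$. Thus $e_A(H)=(\operatorname{tr}HA)^k$ satisfies $\langle q,e_A\rangle=q(A)$. The norm $\|q\|$ is at least the maximum of $|q|$ on the complex unit ball. By polarization, it is at most $C^k$ times the maximum on the real unit ball.

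**Theorem 2.** For $|H|<1$ we have $f_X(I+H)=f_X(I)+\sum_{k\ge1}f_{X,k}(H)$, where, with $A_t=(I+tX)^{-1}$,

$$f_{X,k}(H)=\frac{2(-1)^{k-1}}k\int_0^\infty\Big[\operatorname{tr}\big((HA_t)^k\big)-\mathbf 1_{t<1}\operatorname{tr}(H^k)\Big]\frac{dt}t.\tag{2}$$

For $X$ in a fixed ball, $|f_{X,k}(H)|\le C|H|^k$ for all complex symmetric $H$.

*Proof.* For $x>0$,

$$\tfrac12\log^2x=\int_0^\infty\Big[\log\frac{x+t}{1+t}-\mathbf 1_{t<1}\log x\Big]\frac{dt}t.$$

Indeed, both sides vanish at $x=1$, and applying $x\,d/dx$ to either gives $\log x$. Sum over the eigenvalues of $X^{-1}(I+H)$ and subtract the case $H=0$. This gives

$$f_X(I+H)-f_X(I)=2\int_0^\infty\big[\log\det(I+HA_t)-\mathbf 1_{t<1}\log\det(I+H)\big]\frac{dt}t.$$

Now expand the logarithms. Since $0\preceq A_t\preceq I$, telescoping bounds the bracket in (2) by $k|H|^k|A_t-\mathbf 1_{t<1}I|$. If $x_i$ are the eigenvalues of $X$, then

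$$\int_0^\infty|A_t-\mathbf 1_{t<1}I|\frac{dt}t\le\sum_i\big[\log(1+x_i)+\log(1+x_i^{-1})\big].$$

This proves the bound and justifies termwise integration. ∎

We recall the following facts about zonal polynomials [15,16]. Under congruence by $GL(n)$, the space $\mathcal H_k$ is an orthogonal sum of irreducible spaces $V_\lambda$. They are indexed by the partitions $\lambda$ of $k$ with at most $n$ parts, and

$$\dim V_\lambda=\prod_{1\le i<j\le n}\frac{2\lambda_i-2\lambda_j+j-i}{j-i}.\tag{3}$$

The zonal polynomials $C_\lambda\in V_\lambda$ satisfy $(\operatorname{tr}H)^k=\sum_{|\lambda|=k}C_\lambda(H)$ and, near $H=0$,

$$\det(I-H)^{-\nu}=\sum_\lambda\frac{C_\lambda(H)}{|\lambda|!}\prod_{(i,j)\in\lambda}\Big(\nu+j-1-\frac{i-1}2\Big).$$

Differentiate at $\nu=0$, and replace $H$ by $A^{1/2}HA^{1/2}$ for $A\in P_n$. With $\Pi_\lambda$ denoting projection onto $V_\lambda$, we obtain

$$\operatorname{tr}\big((HA)^k\big)=\sum_{|\lambda|=k}c_\lambda(\Pi_\lambda e_A)(H),\qquad c_\lambda=\frac1{(k-1)!}\prod_{(i,j)\in\lambda\setminus\{(1,1)\}}\Big(j-1-\frac{i-1}2\Big).\tag{4}$$

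**Theorem 3.** The vectors $(f_{X,1},\dots,f_{X,k})$, $X\in P_n$, span a space $J_k$ of dimension at most $Ck^D$.

*Proof.* The factor in (4) for the cell $(3,2)$ is zero. By (2), $f_{X,k}$ therefore lies in the sum of the $V_\lambda$ with $\lambda_3\le1$. There are $O(k)$ such partitions. For each of them, the $2n-3$ factors in (3) with $i\le2$ are $O(k)$, and the others are bounded. The sum thus has dimension $O(k^D)$.

Next,

$$f_X(e^uZ)=f_X(Z)+2u\log\det(X^{-1}Z)+nu^2.\tag{5}$$

Differentiate at $u=0$ with $Z=I+H$, and compare terms of degree $l\ge1$:

$$\partial_If_{X,l+1}+l\,f_{X,l}=2(-1)^{l-1}\operatorname{tr}(H^l)/l.$$

Here $\partial_I$ is the derivative in direction $I$. The right side does not involve $X$, so the whole vector is a fixed affine function of $f_{X,k}$. ∎

### 2.3 A Recursive Algorithm with $p$ Passes

Each pass accumulates a Taylor polynomial of $F$ around the estimate from the previous pass.

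**Theorem 4.** Let $3\le u\le u'$, and let $Z_0$ be a given point with $\operatorname{dist}(I,Z_0)\le R+1$. One pass with $O((u'/u)^Du')$ bits produces, with probability at least $1-e^{-u'}$, a vector field within $\frac12e^{-u'}$ of $\operatorname{grad}F$ on the whole ball of radius $e^{-u}$ about $Z_0$.

*Proof.* Apply a congruence so that $Z_0=I$. On the ball we have $|H|\le2e^{-u}$. By Theorem 2 and Cauchy's estimate, truncation at degree $k$ changes the gradient by at most $C(4e^{-u})^k\le Ce^{-uk/2}$. This is at most $\frac14e^{-u'}$ for some $k=O(u'/u)$.

Express each sample's Taylor vector in an orthonormal basis of $J_k$. Its coordinates are bounded by $M=C^k\le e^{Cu'}$. Divide each coordinate by $N$, round it randomly and without bias to an adjacent multiple of $h=e^{-C'u'}$, and add it to an accumulator.

Rounding a number $y$ has variance at most $h|y|$, and the rounded value has expected absolute value $|y|$. Each accumulator thus has variance at most $hM$, and its increments have expected total absolute value at most $M$. Take $C'$ large. By Chebyshev's and Markov's inequalities, with probability at least $1-e^{-u'}$ all final errors are at most $h^{1/3}$ and all partial sums are at most $1/h$ in absolute value. The additional gradient error is then at most $\frac14e^{-u'}$.

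We abort on overflow. Each of the $O(k^D)$ accumulators therefore uses $O(u')$ bits. ∎

*Proof of the upper bound in Theorem 1.* We may assume $p\le L$, since the claimed bound is of order $L$ for all $p\ge\lfloor L\rfloor$. Put $s=L^{1/(1-\theta^p)}$ and $u_j=3s^{1-\theta^j}$. Since $D(1-\theta)=\theta$,

$$(u_j/u_{j-1})^Du_j=u_0s.\tag{6}$$

Suppose that before pass $j$ we have a center within $e^{-u_{j-1}}$ of $K$. Apply Theorem 4 with $(u,u')=(u_{j-1},u_j)$. Choose a point of the ball where the approximate gradient has norm at most $\frac12e^{-u_j}$. Such a point exists, because $K$ is one. By (1), the chosen point is within $\frac12e^{-u_j}$ of $K$. Round it to a fixed $\frac12e^{-u_j}$-net of the ball of radius $R+1$ about $I$. This gives the next center, which takes $O(u_j)$ bits.

For the first pass, run this procedure in parallel at the $O(1)$ points of an $e^{-3}$-net, and choose a qualifying point from any of their balls.

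By (6), the memory is $O(s)$. The final error is at most $e^{-3L}\le\varepsilon$. The failure probability is at most $Cpe^{-u_1}\le CL\exp(-L^{1/(D+1)})$, which tends to zero. ∎

### 2.4 Non-degeneracy of the Gradient

We now show that, after $ck^D$ linear measurements of the data, the gradient remains uncertain at some point in every direction tangent to the unit-determinant matrices. We need a standard estimate for analytic functions.

**Lemma 1.** Let $\psi$ be holomorphic with $|\psi|\le1$ on the ball $|x|<1/2$ in $\mathbb C^m$. Let $B$ be the real ball $|x|\le\rho$, where $\rho\le1/30$, and let $\kappa\ge1$. Suppose that either

(a) $\max_B|\psi|\ge e^{-\kappa}$, or

(b) a homogeneous Taylor term of $\psi$ of degree at most $\kappa$ has norm at least $e^{-\kappa}$.

Then, for $0<v\le1/2$, the set $\{x\in B:|\psi(x)|\le v^{C\kappa}\}$ has relative volume at most $v$. Here $C=C(m,\rho)$.

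*Proof.* We use Cartan's minimum modulus theorem [17, Lecture 11]. If $g$ is holomorphic on $|\zeta|\le2ea$, with $|g|\le1$ and $|g(0)|\ge e^{-\kappa}$, then for $0<w\le1/2$ we have $|g|>w^{C\kappa}$ on $|\zeta|\le a$ outside discs of total radius at most $wa$.

In case (a), apply this with $a=2\rho$ on each real line through a maximizer. Integrate in polar coordinates and take $w=v/C$.

In case (b), Cauchy's estimate gives a real unit vector $x$ and a complex $\zeta_0$ with $|\zeta_0|=\rho$ and $|\psi(\zeta_0x)|\ge e^{-C\kappa}$. Apply Cartan's theorem at $\zeta_0$, with $a=2\rho$ and $w=1/4$. The exceptional discs cannot cover $[-\rho,\rho]$, so (a) holds with $C\kappa$ in place of $\kappa$. ∎

Let $\Sigma\subset P_n$ be the totally geodesic submanifold of matrices with determinant one, and put $d=\dim\Sigma$. We identify the traceless symmetric matrices with $\mathbb R^d$. For $z,X\in\Sigma$ put

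$$\ell(z,X)=\operatorname{Log}(z^{-1/2}Xz^{-1/2})\in\mathbb R^d.$$

This is $-\frac12\operatorname{grad}f_X(z)$ in an orthonormal frame. Let $\Omega'\subset\Omega$ be the closed balls in $\Sigma$ about $I$ with radii $r$ and $3r$. The chart $z=e^x$ identifies them with Euclidean balls. Fix $r$ so small that $3r\le\min(R,1/30)$ and

$$\|\partial_x\ell(e^x,X)+\mathrm{Id}\|_{\rm op}\le\tfrac14\qquad(e^x,X\in\Omega).\tag{7}$$

The $L^2$ spaces below use Riemannian volume.

Let $Q_k$ be the space of all $q\in\bigoplus_{|\lambda|=k,\ \lambda_3=0}V_\lambda$ with $q(I)=0$. Applying (3) to the partitions $(k-b,b)$ with $k/5\le b\le2k/5$ shows that $\dim Q_k\ge ck^D$ for large $k$. For $q\in Q_k$ define

$$\varphi_q(X)=\int_0^\infty q\big((I+tX)^{-1}\big)\frac{dt}t.$$

This function is invariant under scaling of $X$.

**Lemma 2.** Let $q\in Q_k$ with $\|q\|=1$. Then $\varphi_q(X)=\langle q^*,f_{X,k}\rangle$ for some $q^*\in\mathcal H_k$ with $\|q^*\|\le C^k$. Moreover, $\|\varphi_q\|_{L^2(\Omega')}\ge C^{-k}$.

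*Proof.* For $\lambda=(k-b,b)$, the inequality $|j-3/2|\ge j/4$ gives

$$|c_\lambda|\ge4^{-b}\binom{k-1}b^{-1}\ge4^{-k}.$$

By (2) and (4), we can take $q^*=\frac k2(-1)^{k-1}\sum_{\lambda_3=0}c_\lambda^{-1}\Pi_\lambda q$.

For the second claim, expand $g(Y)=q((I+Y)^{-1})=\sum_{l\ge1}g_l(Y)$ into homogeneous terms. Then

$$\varphi_q(I+Y)=\int_0^\infty(1+t)^{-k}g\Big(\frac{tY}{1+t}\Big)\frac{dt}t=\sum_{l\ge1}\frac{(l-1)!\,(k-1)!}{(k+l-1)!}\,g_l(Y).\tag{8}$$

On the complex ball $|Y|\le1/2$ we have $|g|\le C^k$. Since $g(0)=0$, Schwarz's lemma gives the same bound for (8).

The polynomial $q(V)$ is the degree-$k$ term of $q(I+V)=g((I+V)^{-1}-I)$. It is therefore also the degree-$k$ term of $\sum_{l\le k}g_l((I+V)^{-1}-I)$. Cauchy's estimate on $|V|\le1/2$ gives $1=\|q\|\le C^k\max_{l\le k}\|g_l\|$.

For $l\le k$, the coefficient in (8) is at least $4^{-k}/k$. So a Taylor term of (8) of degree at most $k$ has norm at least $C^{-k}$. The cone over $\Omega'$ occupies a fixed fraction of $\{I+Y:|Y|\le1/30\}$. By Lemma 1(b), $|\varphi_q|\ge C^{-k}$ on at least half of that part. Scale invariance finishes the proof. ∎

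For $z\in\Omega$ and $\xi\in\mathbb R^d$, define $a_{z,\xi}\in L^2(\Omega)$ by

$$a_{z,\xi}(X)=\langle\xi,\ell(z,X)-\ell(z,I)\rangle.$$

For a finite-dimensional subspace $U\subset L^2(\Omega)$, let $\psi_U(z)$ be the Gram determinant of the projections of $a_{z,\xi}$ onto $U^\perp$, as $\xi$ runs through an orthonormal basis of $\mathbb R^d$. The power series for $\operatorname{Log}$ shows that $\psi_U(e^x)$ extends holomorphically to $|x|<1/2$, with a bound independent of $U$.

**Theorem 5.** There are constants $c_0,k_0>0$ such that, if $k\ge k_0$ and $\dim U\le c_0k^D$, then $\max_\Omega\psi_U\ge C^{-k}$.

*Proof.* Put

$$\sigma=\max_{z\in\Omega}\min_{|\xi|=1}\operatorname{dist}_{L^2}(a_{z,\xi},U).$$

Since $\max\psi_U\ge\sigma^{2d}$, it suffices to show that $\sigma\ge C^{-k}$. Choose a measurable unit vector field $\xi(z)$ attaining the inner minimum. Adjoin the constant functions to $U$. Then $\langle\xi(z),\ell(z,\cdot)\rangle$ is within $\sigma$ of $U$.

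We first use symmetry to pass from one direction to all directions. Let $SL(n)$ act by congruence, and let $G=\{g:\operatorname{dist}(I,g\cdot I)\le2r\}$. Each $g\in G$ maps $\Omega'$ isometrically into $\Omega$. Put

$$U_g=\{(u\circ g)|_{\Omega'}:u\in U\},\qquad\xi_g(z)=(dg)^{-1}\xi(g\cdot z).$$

For $z\in\Omega'$, the function $\langle\xi_g(z),\ell(z,\cdot)\rangle$ is within $\sigma$ of $U_g$ in $L^2(\Omega')$.

Draw $g_1,\dots,g_d$ independently from normalized Haar measure on $G$, and fix $z\in\Omega'$. The set $G_z=\{g:g\cdot z\in\Omega'\}$ lies in $G$ and has positive measure independent of $z$. It is invariant under right multiplication by the stabilizer of $z$. That stabilizer acts irreducibly on $T_z\Sigma$. Hence, conditionally on $g\in G_z$, the second moment matrix of $\xi_g(z)$ is $\mathrm{Id}/d$. Expanding the determinant gives

$$\mathbb E\det\big(\xi_{g_1}(z),\dots,\xi_{g_d}(z)\big)^2\ge\mathbb P(g_1\in G_z)^d\,\frac{d!}{d^d}\ge c.$$

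These determinants have absolute value at most one. By Fubini's theorem, we can fix the $g_i$ so that the absolute value is at least $c$ on a set $E\subset\Omega'$ of volume at least $c$. Put $U'=\sum_iU_{g_i}$. By Cramer's rule, $\langle\xi,\ell(z,\cdot)\rangle$ is within $C\sigma$ of $U'$ for every $z\in E$ and every unit $\xi$.

For suitable $c_0$ and $k_0$ we have $\dim U'\le d(c_0k^D+1)<\dim Q_k$. Choose $q\in Q_k$ with $\|q\|=1$ and $\varphi_q\perp U'$, and put

$$h(Z)=\|\varphi_q\|_{L^2(\Omega')}^{-1}\int_{\Omega'}f_X(Z)\varphi_q(X)\,dX.$$

Since $\varphi_q$ is orthogonal to constants, (5) shows that $h$ is scale invariant. Also $|\operatorname{grad}h|\le C\sigma$ on $E$. Thus $\chi(H)=dh(I+H)[H]$ satisfies $|\chi|\le C\sigma$ on a fixed fraction of the real ball $|H|\le1/30$.

By Theorem 2, $\chi$ is holomorphic and bounded by $C$ on $|H|<1/2$. Its term of degree $k$ is $kh_k$, where $h_k$ is the corresponding term of $h(I+H)$. Lemma 2 gives $\langle q^*,h_k\rangle=\|\varphi_q\|_{L^2(\Omega')}$, and hence $\|h_k\|\ge C^{-k}$. Lemma 1(b) now gives $\sigma\ge C^{-k}$. ∎

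### 2.5 The Lower Bound

The hard stream consists of blocks $p,p-1,\dots,0$, in that order. Block $0$ fixes the mean roughly. Block $j$ adds a much smaller correction, determined by its gradient at the mean of blocks $0,\dots,j-1$. We show that a pass with too little memory resolves only one further level.

**Parameters.** Enlarge $k_0$ so that $c_0k_0^D\ge d$. By Theorem 5 and Lemma 1(a), there is a constant $C_1$ such that

$$\{z\in\Omega:\psi_U(z)\le3e^{-C_1ku}\}\ \text{ has relative volume at most }e^{-(d(4d+2)+1)u}\tag{9}$$

whenever $u\ge1$, $k\ge k_0$ and $\dim U\le c_0k^D$. Here and below, the volumes of exceptional sets and all affine operations on $\Omega$ refer to the chart.

Consider a correct algorithm with $p$ passes and $S$ bits. On a constant stream whose value is uniform in $\Omega$, its success probability is at most $C2^S\varepsilon^d$. Thus $S\ge cL$ for small $\varepsilon$.

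For a large constant $C_2$, put

$$s=C_2p^2S,\qquad\beta=\frac\alpha{6p},\qquad u_j=s^{1-\theta^j}\log\frac1\beta,\qquad\eta_j=e^{-u_j},\qquad k_j=\Big\lfloor\frac{u_j}{2C_1u_{j-1}}\Big\rfloor.$$

Identity (6) holds for these $u_j$ as well. For $j\ge1$, increasing $C_2$ makes $u_j/u_0$ as large as we please, uniformly in $p$. We will prove

$$L\le Cu_p.\tag{10}$$

This implies the lower bound, because $1/(1-\theta^p)\le D+1$ and $u_0^{D+1}\le Cp$.

The $k_j$ are non-increasing. If $k_p<k_0$, then $s^{\theta^p}\le C$, and (10) follows from $S\ge cL$. We may therefore assume that all $k_j\ge k_0$. Suppose, for a contradiction, that

$$\varepsilon\le\eta_p^{6d+4}.\tag{11}$$

In particular, $N\ge\eta_p^{-(6d+4)}$.

**The stream.** Let $z_0$ be uniform in $\Omega$. Let $W_1,\dots,W_p$ be Gaussian white noises on $L^2(\Omega)$, independent of each other and of $z_0$. Define the Gaussian field $\Gamma_j$ by $\langle\xi,\Gamma_j(z)\rangle=W_j(a_{z,\xi})$.

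For $j\ge1$, partition $\Omega$ into $m_j\le C\eta_j^{-2d}$ cells of diameter at most $\eta_j^2$, with representatives $X_{ji}$. Let $\omega_{ji}$ be $W_j$ applied to the indicator of cell $i$, clipped to $[-1,1]$. Put

$$h_j=\lfloor N\eta_j^{4d+2}\rfloor,\qquad\delta_j=h_j/N\ge\tfrac12\eta_j^{4d+2}.$$

Block $j$ has $2h_j$ positions for each cell. Of these, $\lfloor h_j(1+\omega_{ji})\rfloor$ hold $X_{ji}$ and the rest hold $I$. The block lengths are deterministic. For large $C_2$, blocks $1,\dots,p$ have total length at most $N/10$. Block $0$ fills the remaining positions with $z_0$.

Let $z_j\in\Omega$ be the Karcher mean of blocks $0,\dots,j$. Thus $z_p=K$.

**Lemma 3.** For $1\le j\le p$ there is an affine map $\Phi_j$, determined by blocks $0,\dots,j-1$, whose linear part has singular values in $[\delta_j/2,2\delta_j]$, such that with probability at least $1-\beta$,

$$|\Phi_j^{-1}(z_j)-\Gamma_j(z_{j-1})|\le\eta_j,\qquad|\Gamma_j(z_{j-1})|\le u_j.$$

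*Proof.* Let $V(z)$ be the sum of $\ell(z,X)/N$ over blocks $0,\dots,j-1$, and let $v(z)$ be the same sum over block $j$. Then $V(z_{j-1})=0$ and $(V+v)(z_j)=0$.

By (7), $-dV$ is within $1/2$ of the identity throughout $\Omega$. Both $v$ and $dv$ are $O(\delta_jm_j)$. Hence $|z_j-z_{j-1}|=O(\delta_jm_j)$, and Taylor's formula gives

$$-dV(z_{j-1})(z_j-z_{j-1})=v(z_{j-1})+O(\delta_j^2m_j^2)=v(z_{j-1})+O(\delta_j\eta_j^2).$$

With the deterministic function $b(z)=\sum_i[\ell(z,X_{ji})+\ell(z,I)]$, we have

$$v(z)/\delta_j=b(z)+\sum_i\omega_{ji}[\ell(z,X_{ji})-\ell(z,I)]+O(m_j/h_j).$$

By (11), $m_j/h_j=O(\eta_j^2)$. A fourth moment bound shows that clipping occurs with probability $O(\eta_j^2)$. Without clipping, the sum over $i$ differs from $\Gamma_j(z)$ by a Gaussian vector with second moment $O(\eta_j^4)$. This also applies at $z=z_{j-1}$, which is independent of $W_j$. Set

$$\Phi_j(y)=z_{j-1}-\delta_j\,dV(z_{j-1})^{-1}\big(b(z_{j-1})+y\big).$$

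Chebyshev's inequality gives the first claim, and a Gaussian tail bound gives the second. The total failure probability is $O(\eta_j^2)$, which is at most $\beta$ for large $C_2$. ∎

**Exceptional sets.** For $0\le j<p$, let $\mathcal T_j$ be the family of sets

$$T_j(U)=\{z\in\Omega:\psi_U(z)\le e^{-C_1k_{j+1}u_j}\},\qquad\dim U\le c_0k_{j+1}^D.$$

Let $\mathcal T_p$ consist of the intersections of $\Omega$ with closed geodesic balls of radius $\varepsilon$ in $P_n$.

**Lemma 4.** Let $1\le j\le p$ and $T\in\mathcal T_j$. The set of points of norm at most $u_j$ that lie within $\eta_j$ of $\Phi_j^{-1}(T)$ has volume at most $\eta_j^{1/2}$.

*Proof.* If $j=p$, then (11) shows that $\Phi_p^{-1}(T)$ has diameter $O(\eta_p)$, and the claim follows.

Let $j<p$, $T=T_j(U)$ and $\tau=e^{-C_1k_{j+1}u_j}$. A Taylor polynomial $P$ of degree $O(u_{j+1})=O(u_j^{D+1})$ approximates $\psi_U$ within $\tau$ on $\Omega$. The set $T'=\{x\in\Omega:|P(x)|\le2\tau\}$ contains $T$ and is contained in the set in (9). Thus $\Phi_j^{-1}(T')$ has volume $O(\eta_j)$. Its boundary lies in the zero set of the nonzero polynomial obtained by composing $(P^2-4\tau^2)(|x|^2-9r^2)$ with $\Phi_j$.

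We use Wongkew's tube estimate [18] in the following form. For a nonzero polynomial of degree $M$ on $\mathbb R^d$ and $0<\eta\le1\le\rho$, the points in a ball of radius $\rho$ within $\eta$ of its zero set have volume at most $C_dM^d\eta\rho^{d-1}$. The volume in question is therefore at most $Cu_j^C\eta_j$. This is at most $\eta_j^{1/2}$ for large $C_2$. ∎

**Transcripts.** By averaging, fix a seed for which the algorithm succeeds with probability at least $\alpha$ on our random stream. Its transcript is the list of its states at the ends of blocks, which has at most $p(p+1)S$ bits. For $j<p$, let $\Theta_j$ be the transcript just before block $j$ is read in pass $j+1$. Let $\Theta_p$ be the full transcript. We use two facts.

1. Given a value of $\Theta_j$, the variables $z_0,W_1,\dots,W_p$ remain independent. Indeed, that value imposes a separate condition on each block.
2. Block $j$ is not read between $\Theta_{j-1}$ and $\Theta_j$. Hence $\Theta_j$ is determined by $\Theta_{j-1}$ and the other blocks.

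Define

$$\gamma_j(\pi)=\sup_{T\in\mathcal T_j}\mathbb P(z_j\in T\mid\Theta_j=\pi),\qquad\bar\gamma_j=\mathbb E\,\gamma_j(\Theta_j).$$

**Theorem 6.** We have $\bar\gamma_0\le\beta$, and $\bar\gamma_j\le\bar\gamma_{j-1}+4\beta$ for $1\le j\le p$.

*Proof.* The first claim follows from (9), since $z_0$ is independent of $\Theta_0$.

For the second, assign any set $T(\Theta_j)\in\mathcal T_j$ to each value of $\Theta_j$. It suffices to bound $\mathbb P(z_j\in T(\Theta_j))$. Let $y=(z_0,(W_i)_{i\ne j})$. By Lemmas 3 and 4, outside an event of probability at most $\beta$, the event $z_j\in T(\Theta_j)$ implies

$$\Gamma_j(z_{j-1})\in B,\tag{12}$$

where $B$ has volume at most $\eta_j^{1/2}$. By fact 2, $B$ depends only on $\Theta_{j-1}$ and $y$.

The values of $\Theta_{j-1}$ with probability below $\beta2^{-p(p+1)S}$ have total probability at most $\beta$. Fix any other value $\pi$. Let $\nu$ be the conditional law of $y$, and write $z(y)=z_{j-1}$ and $B(y)=B$. Put

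$$t(W_j)=\nu\{y:\Gamma_j(z(y))\in B(y)\},\qquad\gamma=\gamma_{j-1}(\pi).$$

By fact 1, the conditional probability of (12) is $\mathbb E[t(W_j)\mid\Theta_{j-1}=\pi]$.

We bound a high moment of $(t-\gamma)_+$ under the *unconditioned* law of $W_j$. Put $b=\lfloor c_0k_j^D/d\rfloor$. Draw $y_1,\dots,y_b$ from $\nu$, independently of each other and of $W_j$. Let

$$U_i=\operatorname{span}\{a_{z(y_l),\xi}:l<i,\ \xi\in\mathbb R^d\},$$

so that $\dim U_i\le c_0k_j^D$. Let $\mathcal E$ be the event that, for all $i\le b$,

$$z(y_i)\notin T_{j-1}(U_i)\quad\text{and}\quad\Gamma_j(z(y_i))\in B(y_i).$$

Given $W_j$ and $y_1,\dots,y_{i-1}$, these two conditions hold with probability at least $t(W_j)-\gamma$. Therefore $\mathbb P(\mathcal E)\ge\mathbb E(t-\gamma)_+^b$.

Next fix $y_1,\dots,y_b$ satisfying all the first conditions. Given the earlier values $\Gamma_j(z(y_l))$, the vector $\Gamma_j(z(y_i))$ is Gaussian with covariance determinant

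$$\psi_{U_i}(z(y_i))>e^{-C_1k_ju_{j-1}}\ge\eta_j^{1/2}.$$

Its density is at most $\eta_j^{-1/4}$, so it lies in $B(y_i)$ with probability at most $\eta_j^{1/4}$. Therefore $\mathbb P(\mathcal E)\le\eta_j^{b/4}$.

By (6), $bu_j\ge cu_0s$. Markov's inequality, with $u_j\ge8u_0$, now gives

$$\mathbb P(t\ge\gamma+\beta)\le\beta^{-b}\eta_j^{b/4}\le e^{-bu_j/8}\le e^{-cu_0s}.$$

Conditioning on $\Theta_{j-1}=\pi$ multiplies this bound by at most $\beta^{-1}2^{p(p+1)S}$. Since $s=C_2p^2S$, the product is at most $\beta$ for large $C_2$.

The conditional probability of (12) is thus at most $\gamma+2\beta$. Averaging over $\pi$ and restoring the two discarded events proves the claim. ∎

*Proof of the lower bound in Theorem 1.* The output is determined by $\Theta_p$. Its success probability is therefore at most $\bar\gamma_p\le(4p+1)\beta<\alpha$, a contradiction. Hence (11) is false, which proves (10). ∎

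## 3 Comparisons

### 3.1 Performance of Recursive and Batch Algorithms

The symmetrized KL and Log-Euclidean means are smooth functions of a fixed number of averages. With the rounding used in Theorem 4, each takes one pass and $O(L)$ bits in our model. By Theorem 1, no fixed number of passes gives this memory for the Karcher mean. The next result identifies the number that does.

**Theorem 7.** Fix a sufficiently large constant $A$. As $\varepsilon\to0$, uniformly in $N\ge1/\varepsilon$, the least $p$ with $S_p(\varepsilon,N)\le A\log\frac1\varepsilon$ is

$$(1+o(1))\,\frac{\log\log\log(1/\varepsilon)}{\log\frac{2n-1}{2n-2}}.$$

*Proof.* If $p=\lceil\log\log L/\log(1/\theta)\rceil$, then $\theta^p\le1/\log L$. For large $L$ this gives $L^{1/(1-\theta^p)}\le e^2L$, so this many passes suffice.

Conversely, if $S_p\le AL$, then $cp^{-3}L^{1+\theta^p}\le AL$. Hence $\theta^p\log L\le\log(Ap^3/c)$. For the least such $p$, which is $O(\log\log L)$, taking logarithms gives $p\log(1/\theta)\ge(1-o(1))\log\log L$. ∎

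### 3.2 Application to Diffusion Tensors

Table 1 lists the exponents for planar structure tensors ($n=2$) and diffusion tensors ($n=3$). For $n=3$, the leading constant in Theorem 7 is $1/\log(5/4)\approx4.48$.

**Table 1.** The exponent $a$ in the optimal memory $\Theta(\log^a\frac1\varepsilon)$

| Mean | 1 pass | 2 passes | 3 passes | 4 passes |
|---|---|---|---|---|
| Symmetrized KL or Log-Euclidean | 1 | 1 | 1 | 1 |
| Karcher, $n=2$ | 3 | 9/5 | 27/19 | 81/65 |
| Karcher, $n=3$ | 5 | 25/9 | 125/61 | 625/369 |

The hard tensors have determinant one and lie in any prescribed ball about $I$. The obstruction therefore occurs even for nearly isotropic tensors. It also survives rounding the inputs to $O(L)$ bits, because moving every sample by at most $\varepsilon$ moves $K$ by at most $\varepsilon$ [2, Theorem 6.3].

These bounds concern the sample mean of an arbitrary stream, such as the voxels of a region in scan order. They do not conflict with the guarantees in [1–3] for estimating an expectation from i.i.d. samples. They are asymptotic, and we make no claim about running times at clinical image sizes.

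## 4 Conclusion

For worst-case streams of at least $1/\varepsilon$ matrices in a fixed ball of $P_n$, we determined the randomized memory cost of the Karcher mean up to a constant factor for every fixed number of passes. We also determined the asymptotic number of passes when the memory is a large constant multiple of the size of the answer. In this model, the difference observed in [1] between the Karcher mean and the other two means cannot be removed by any choice of recursion. Whether deterministic algorithms attain the same trade-off for $p\ge2$ is not settled here.

## References

1. Cheng, G., Salehian, H., Vemuri, B.C.: Efficient recursive algorithms for computing the mean diffusion tensor and applications to DTI segmentation. In: ECCV 2012, LNCS 7578, pp. 390–401 (2012)
2. Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. 338, 357–390 (2003)
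3. Ho, J., Cheng, G., Salehian, H., Vemuri, B.C.: Recursive Karcher expectation estimators and geometric law of large numbers. In: AISTATS (2013)
4. Holbrook, J.: No dice: a deterministic approach to the Cartan centroid. J. Ramanujan Math. Soc. 27 (2012)
5. Lim, Y., Pálfia, M.: Weighted deterministic walks for the least squares mean on Hadamard spaces. Bull. London Math. Soc. 46 (2014)
6. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: COLT (2016)
7. Jeuris, B., Vandebril, R., Vandereycken, B.: A survey and comparison of contemporary algorithms for computing the matrix geometric mean. Electron. Trans. Numer. Anal. 39, 379–402 (2012)
8. Wu, Z., Wang, Z., Deng, M.: The cost of working memory in streaming mean estimation. arXiv:2610.39540 (2026)
9. Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theoret. Comput. Sci. 12, 315–323 (1980)
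10. Guha, S., McGregor, A.: Tight lower bounds for multi-pass stream computation via pass elimination. In: ICALP (2008)
11. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. 22, 211–219 (1993)
12. Huggins, J.H., Adams, R.P., Broderick, T.: PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In: NIPS (2017)
13. Morris, R.: Counting large numbers of events in small registers. Commun. ACM 21, 840–842 (1978)
14. Curticapean, R., Lindzey, N., Nederlof, J.: A tight lower bound for counting Hamiltonian cycles via matrix rank. In: SODA (2018)
15. James, A.T.: Distributions of matrix variates and latent roots derived from normal samples. Ann. Math. Statist. 35, 475–501 (1964)
16. Faraut, J., Korányi, A.: Analysis on Symmetric Cones, Chapters XI–XII. Oxford University Press (1994)
17. Levin, B.Ya.: Lectures on Entire Functions. American Mathematical Society (1996)
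18. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 177–184 (1993)
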